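# Regularization graphs without edgewise Poincaré inequalities — Necessary and sufficient conditions for well-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies, Carioni and Holler proved that the functional of a regularization graph is exact, weak\* lower semicontinuous and coercive up to a finite dimensional space. They assume that the graph is a tree and that every forward operator has a finite dimensional kernel and satisfies a Poincaré inequality. We replace these assumptions by a necessary and sufficient condition on arbitrary directed graphs, and we make it explicit for differential operators with constant coefficients. On planar Lipschitz domains and on convex domains, exactness and lower semicontinuity need no assumption on these operators. For homogeneous systems of order $k\ge1$, coercivity in $L^p$, including the Sobolev exponent $p=d/(d-k)$ when $k<d$, holds if and only if the invariant subspace of the whole graph is finite dimensional. Examples show that the restrictions on the exponent, the homogeneity and the domain cannot be dropped. We apply the results to Tikhonov regularization and bilevel learning.

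Key words: Inverse problem, regularization graph, infimal convolution, Poincaré inequality, fundamental principle.

2020 Mathematics Subject Classification: 65J20, 49J45, 35E20, 46E35.

## 1 Introduction

Many regularization functionals are defined by minimizing over auxiliary variables. Infimal convolutions and the total generalized variation (TGV) [4] are the standard examples. To use such a functional for ill-posed problems, one needs three properties: the inner infimum is attained, the functional is lower semicontinuous, and it is coercive up to a finite dimensional subspace.

Bredies, Carioni and Holler [2] introduced regularization graphs to establish these properties for a large class at once. Their central result, [2, Theorem 4.3], underlies their theorems on well-posedness, convergence and bilevel learning. It applies to trees in which the forward operator of *each* edge has a finite dimensional kernel and satisfies a Poincaré inequality. In [2, Remark 3.6], they describe these assumptions as suboptimal for sums but close to minimal for combinations of infimal-convolution type.

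Much less is needed in both cases. On a bounded Lipschitz domain $\Omega\subset\mathbb R^2$, consider

$$R(u)=\inf_w\ \|\nabla u-w\|_{\mathcal M}+\|\operatorname{div}w\|_{\mathcal M}+\|\partial_1w_2\|_{\mathcal M}.\tag{1.1}$$

The operator $w\mapsto(\operatorname{div}w,\partial_1w_2)$ has an infinite dimensional kernel and does not control $w$ even modulo this kernel (Section 2.1). Nevertheless, $R$ has all three properties on $L^2(\Omega)$. By our results, it suffices to observe that $\Delta u=\partial_1\partial_2u=0$ has only four independent solutions.

Our main result, Theorem 4.7, has three parts.

- For arbitrary directed graphs and arbitrary linear operators, two conditions on a single linear subspace imply the three properties. If the preduals are separable, these conditions are also necessary for the properties to hold for all node functionals.
- For differential operators with constant coefficients, the conditions reduce to finite dimensionality of the invariant subspace of the whole graph. Nothing is required of the kernels or ranges of the individual operators.
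- The conditions are preserved when graphs are joined by edges of the type used in [2]. Joining single nodes recovers [2, Theorem 4.3].

**Contribution in relation to the state of the art.** To our knowledge, [2, Theorem 4.3] is the most general previous result of this kind for finite graphs. The later work [3] treats infimal convolutions of infinitely many functionals, which is a different extension. The TGV-type models of [7] assume a finite dimensional kernel for every operator. In [6], null spaces of planar second-order models are studied, and the coercivity analysis uses a Korn-type inequality for the inner operator.

The closest inequality is due to Gmeineder and Raiţă [11], building on Smith [19]. For a single homogeneous operator of order $k$, they show that the $L^1$–$W^{k-1,d/(d-1)}$ estimate on a domain is equivalent to a finite dimensional kernel. We extend this equivalence to systems with auxiliary variables that may not be controlled at all. Related estimates without auxiliary variables are the Korn–Maxwell–Sobolev inequalities [9, 10, 12].

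The abstract criterion is elementary, and the main work is its verification for differential operators. We eliminate the edge variables through syzygies and the fundamental principle [8, 14, 17], as is done in systems theory [16] and in [13]. The combination of the Nullstellensatz with Nečas' inequality is known from Korn-type estimates; see [9, 19]. At the Sobolev exponent we use Van Schaftingen's estimate [20]. The observation that a finite dimensional kernel supplies the required cancellation is, for a single operator, due to [11].

**Organization of the paper.** Section 2 contains the setting and examples. Section 3 treats the elimination of edge variables. Section 4 proves the main theorem and discusses its sharpness. Sections 5 and 6 give applications, and the Appendix localizes the estimate of [20]. Statement numbers from [2] refer to the arXiv version.

## 2 Notation and assumptions

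Vector spaces are real, and $C$ denotes a constant that may change from line to line. Let $(V,E)$ be a finite directed graph with a distinguished node $\hat n$, the root. Cycles and several incoming edges are allowed.

**Definition 2.1.** A *linear graph* $\mathcal G$ consists of $(V,E)$, $\hat n$ and the following data:

- for each node $n$, a vector space $Z_n$ and a subspace $X_n\subset Z_n$ that is a dual Banach space;
- for each edge $e=(n,n')$, a vector space $D_e$, linear maps $\Theta_e:D_e\to Z_{n'}$ and $\Phi_e:D_e\to Z_n$, and a weight $\alpha_e\ge0$.

A node $n\neq\hat n$ is a *constraint node* if $X_n=\{0\}$, and *penalized* otherwise.

We write $X=X_{\hat n}$ and equip $X_V=\prod_nX_n$ with the sum norm. Let $J_n$ be the injection of $Z_n$ into $\prod_{n'}Z_{n'}$, and let $J=J_{\hat n}$. For $w\in\prod_eD_e$ put

$$(\Lambda w)_n=\sum_{e\text{ entering }n}\Theta_ew_e-\sum_{e\text{ leaving }n}\alpha_e\Phi_ew_e .$$

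Node functionals $\Psi_n:X_n\to[0,\infty]$ are *admissible* if they are proper, convex, weak\* lower semicontinuous and satisfy $\|v\|\le C(\Psi_n(v)+1)$. We extend them by $\infty$ to $Z_n$, set $\Psi(v)=\sum_n\Psi_n(v_n)$, and define

$$R(u)=\inf_w\Psi(Ju+\Lambda w),\qquad u\in X.\tag{2.1}$$

The properties of interest are the following.

- **(P1)** The infimum in (2.1) is attained for every $u\in X$.
- **(P2)** $R$ is weak\* lower semicontinuous.
- **(P3)** There is a finite dimensional subspace $L'\subset X$ such that $R(u+l)=R(u)$ and $\operatorname{dist}(u,L')\le C(R(u)+1)$ for all $u\in X$, $l\in L'$.

In (P3), the distance can be replaced by $\|u-Pu\|$ for any bounded projection $P$ onto $L'$. Weak\* notions are meant topologically. For convex sets in reflexive spaces or in duals of separable spaces, they agree with the sequential ones.

**Definition 2.2.** An edge $e=(n,n')$ is a *Poincaré edge* if $D_e$ is a subspace of a dual Banach space $X_e$ and the following hold:

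- $\Phi_e$ extends to a weak\*-to-weak\* continuous linear map $X_e\to X_n$;
- $\Theta_e$ maps into $X_{n'}$ and has a weak\* closed graph and a finite dimensional kernel;
- $\operatorname{dist}(w,\ker\Theta_e)\le C\|\Theta_ew\|$ for all $w\in D_e$.

These are hypotheses (H4)–(H7) of [2]. Thus [2, Theorem 4.3 and Corollary 4.5] give (P1)–(P3) for rooted trees of Poincaré edges. It is also assumed there that $\Psi_n(0)=0$ and that bounded sequences have weak\* convergent subsequences.

Our conditions involve only the spaces

$$N=\operatorname{rg}\Lambda\cap X_V,\qquad L=\{u\in X\mid Ju\in N\}.$$

We have $R(u)=\inf\{\Psi(v)\mid v\in Ju+N\}$, so $R$ is invariant under translations by $L$. We call $L$ the *invariant subspace*. For $y\in X_V$, write $y^\circ=(y_n)_{n\ne\hat n}$.

**Definition 2.3.** A linear graph is *regular* if

- **(C1)** $N$ is weak\* closed in $X_V$;
- **(C2)** $\dim L<\infty$ and $\operatorname{dist}(y_{\hat n},L)\le C\|y^\circ\|$ for all $y\in N$.

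Now let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $d'=d/(d-1)$. We write $\mathcal M=C_0(\Omega)^*$ and $W^s=W^{s,d'}(\Omega)$ for $s\in\mathbb Z$. For $s<0$, this is the dual of $W_0^{-s,d}(\Omega)$. The same symbols denote the vector-valued spaces.

**Definition 2.4.** A *differential graph* is a linear graph with the following properties:

- all $Z_n$ and $D_e$ are finite powers of $\mathcal D'(\Omega)$;
- all $\Theta_e$ and $\Phi_e$ are differential operators with constant coefficients;
- each penalized node has the space $\mathcal M$ or $L^q(\Omega)$ with $1<q<\infty$;
- $X$ is $\mathcal M$ or $W^{t,p}(\Omega)$ with $t\in\mathbb Z$, $1<p<\infty$.

In this case $\Lambda=(\Lambda_{\nu\epsilon})$ is a matrix of scalar differential operators. The graph is *graded of order $k$* if there are integers $\kappa_\nu$ for the rows and $\lambda_\epsilon$ for the columns such that:

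- each $\Lambda_{\nu\epsilon}$ is zero or homogeneous of degree $\kappa_\nu-\lambda_\epsilon$;
- $\kappa_\nu=0$ on the rows of the root;
- $\kappa_\nu\ge k$ on the rows of penalized nodes.

Every rooted tree with homogeneous operators is graded: at each node, take the sum of $\deg\Theta_e-\deg\Phi_e$ along the path from the root.

### 2.1 Examples

**General linear models.** For operators $A_i,B_i$ with constant coefficients, the functional

$$R(u)=\inf\{\Psi_1(A_1u+B_1w)\mid w\in\mathcal D'(\Omega)^h,\ A_0u+B_0w=0\}\tag{2.2}$$

comes from a differential graph with two edges. The root carries the indicator function of $\{0\}$. The first edge leads to a constraint node, with $\Phi(w_0,w)=w_0$ and $\Theta(w_0,w)=(A_iw_0+B_iw)_{i=0,1}$. The second leads on to a node carrying $\Psi_1$, with $\Phi v=(0,v)$ and $\Theta v=v$. Sums and infimal convolutions of such functionals again have the form (2.2).

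**Cascades.** For homogeneous operators $\mathcal B_1,\dots,\mathcal B_h$, let

$$R(u)=\inf\Big\{\sum_{i=1}^h\|\mathcal B_iw_{i-1}-w_i\|_{\mathcal M}\ \Big|\ w_0=u,\ w_h=0\Big\}.\tag{2.3}$$

The graph is graded of order $\deg\mathcal B_1$, the operator $\Lambda$ is injective, and $L=X\cap\ker(\mathcal B_h\cdots\mathcal B_1)$. This includes TGV of any order. There, finiteness of the sum forces the distributions $w_i$ into the usual spaces of bounded deformation.

**The functional (1.1).** This is a cascade with $\mathcal B_1=\nabla$ and $\mathcal B_2w=(\operatorname{div}w,\partial_1w_2)$, so $L=\operatorname{span}\{1,x_1,x_2,x_1^2-x_2^2\}$. The kernel of $\mathcal B_2$ contains all fields $(g(x_2),0)$, and its elements satisfy $\partial_1^2w_1=0$.

For $w^j=(jx_1^2\cos jx_2,\,-2x_1\sin jx_2)$, the sequence $\mathcal B_2w^j=(0,-2\sin jx_2)$ is bounded. Fix $\varphi\in C_c^\infty(\Omega)$ with $\int\varphi=1$. Testing the first component with $\partial_1^2(\varphi\cos jx_2)$ shows that $\operatorname{dist}_{\mathcal M}(w^j,\ker\mathcal B_2)\to\infty$. Hence both the kernel assumption and the Poincaré inequality of [2] fail.

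## 3 Algebraic properties of differential graphs

We identify matrices over $\mathcal P=\mathbb R[\xi_1,\dots,\xi_d]$ with differential operators through $\xi_j\mapsto\partial_j$. Given a differential graph, fix a matrix $Q$ whose finitely many rows generate the module of polynomial row vectors $q$ with $q\Lambda=0$. We call $A=QJ$ the *reduced operator*. It can be computed from $\Lambda$ by Gröbner basis methods.

We use the following form of the fundamental principle of Ehrenpreis, Malgrange and Palamodov.

**Theorem 3.1** ([8, 14, 17]). *Let $\omega\subset\mathbb R^d$ be open and convex, and let $y$ be a vector of distributions on $\omega$. Then $\Lambda w=y$ has a distributional solution on $\omega$ if and only if $Qy=0$.*

A polynomial matrix $B$ is of *finite type* if $B(\zeta)$ is injective for all but finitely many $\zeta\in\mathbb C^d$. The next lemma is classical; compare [19].

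**Lemma 3.2.** *Let $B$ be a polynomial matrix with $r$ columns.*

*(i) If $B$ is not of finite type, the restrictions to $\Omega$ of the smooth solutions of $Bu=0$ on $\mathbb R^d$ form an infinite dimensional space.*

*(ii) If $B$ is of finite type, there are a nonconstant monic $\pi\in\mathbb R[t]$ and polynomial matrices $G_j$ with $G_jB=\pi(\xi_j)I$ for $j=1,\dots,d$.*

*Proof.* (i) If $B(\zeta)a=0$ and $a\ne0$, then $ae^{\zeta\cdot x}$ is a solution. For distinct $\zeta$ these functions are linearly independent on $\Omega$. Take their real and imaginary parts.

(ii) Choose a nonconstant monic $\pi_0\in\mathbb R[t]$ vanishing at all coordinates of the exceptional points. Then $\pi_0(\xi_j)$ vanishes on the common zeros of the $r\times r$ minors of $B$. By the Nullstellensatz, there is a power $\pi$ of $\pi_0$ such that all $\pi(\xi_j)$ lie in the complex ideal generated by these minors. Taking real parts, they lie in the real ideal. By Cramer's rule, each minor times $I$ has the form $GB$. ∎

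An *elimination identity of order* $k\in\mathbb Z$ consists of a monic $\pi\in\mathbb R[t]$ of degree $m\ge\max\{1,k\}$ and polynomial matrices $Q_1,\dots,Q_d$ such that

$$Q_j\Lambda=0,\qquad Q_jJ=\pi(\xi_j)I,\qquad \deg(Q_jJ_n)\le m-k\quad\text{for all penalized }n.\tag{3.1}$$

**Lemma 3.3.** *If $\dim L<\infty$, then $A$ is of finite type. If $A$ is of finite type, there is an elimination identity of some order. If in addition the graph is graded of order $k$, there is one of order $k$.*

*Proof.* By Theorem 3.1 with $\omega=\mathbb R^d$, every smooth solution of $Au=0$ on $\mathbb R^d$ restricts to an element of $L$. So the first claim follows from Lemma 3.2(i). For the second, apply Lemma 3.2(ii) to $A$ and put $Q_j=G_jQ$. Then (3.1) holds for sufficiently small $k$.

Suppose that the graph is graded of order $k$. Multiplying $\pi$ by a power of $t$, and $Q_j$ by the same power of $\xi_j$, we may assume $m\ge k$. Replace each entry in column $\nu$ of $Q_j$ by its homogeneous part of degree $m-\kappa_\nu$, and call the result $\tilde Q_j$. Column $\epsilon$ of $\tilde Q_j\Lambda$ is the homogeneous part of degree $m-\lambda_\epsilon$ of column $\epsilon$ of $Q_j\Lambda$, so it vanishes. Moreover, $\tilde Q_jJ=\xi_j^mI$, and the columns belonging to penalized nodes have degree at most $m-k$. ∎

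For planar domains we need a factorization of a kind familiar from two-dimensional systems theory [15].

**Lemma 3.4.** *Let $d=2$ and $\Lambda\ne0$. Then $\Lambda=\Lambda_0\Lambda_1$ with polynomial matrices such that $\Lambda_0$ is of finite type and $\Lambda_1T=gI$ for some polynomial matrix $T$ and some $g\in\mathcal P\setminus\{0\}$.*

*Proof.* The polynomial column vectors annihilated by $Q$ form a second syzygy module. Since $d=2$, it is projective by Hilbert's syzygy theorem. Finitely generated projective modules over $\mathbb R[\xi_1,\xi_2]$ are free [18]. Let the $h$ columns of $\Lambda_0$ be a basis of this module.

As $Q\Lambda=0$, we have $\Lambda=\Lambda_0\Lambda_1$. Over the fraction field of $\mathcal P$, the kernel of $Q$ equals the range of $\Lambda$, so $\Lambda$ has rank $h$. Hence $\Lambda_1$ has full row rank, and Cramer's rule gives $T$ and $g$.

Suppose that an irreducible $f\in\mathcal P$ divides all $h\times h$ minors of $\Lambda_0$. Then $\Lambda_0$ has a nontrivial kernel over the integral domain $\mathcal P/(f)$. So there are polynomial vectors $z\notin f\mathcal P^h$ and $y$ with $\Lambda_0z=fy$. Now $Qy=0$, so $y=\Lambda_0\tilde z$ and $z=f\tilde z$, a contradiction. Thus the minors have no common factor. Being polynomials in two variables, they have only finitely many common complex zeros. ∎

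## 4 Analytic properties of linear graphs

### 4.1 A necessary and sufficient condition

**Proposition 4.1.** *Let $\mathcal G$ be a linear graph.*

*(i) For all admissible node functionals, (C1) implies (P1) and (P2), and (C2) implies (P3) with $L'=L$.*

*(ii) If (P3) holds for one admissible family with $R\not\equiv\infty$, then $L\subset L'$.*

*(iii) If all $X_n$ have separable preduals and (P1), (P3) hold for all admissible families, then $\mathcal G$ is regular.*

*Proof.* (i) The sets $B_t=\{\Psi\le t\}$ are weak\* compact. Under (C1), the set $Ju+N$ is weak\* closed, which gives (P1). Hence $\{R\le t\}=J^{-1}(B_t+N)$. The sum of a compact and a closed set is closed, so (P2) follows.

Under (C2), let $v=Ju+y$ with $y\in N$. Then $u=v_{\hat n}-y_{\hat n}$ and $y^\circ=v^\circ$, so

$$\operatorname{dist}(u,L)\le\|v_{\hat n}\|+C\|v^\circ\|\le C(\Psi(v)+1).$$

Taking the infimum over $v$ gives (P3).

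(ii) If $R(u)<\infty$ and $l\in L$, then $\operatorname{dist}(u+tl,L')$ is bounded for $t\in\mathbb R$. Thus $l\in L'$.

(iii) Let a sequence $y^i\in N$ converge weak\* to $y$, with $\|y^i\|\le c$. Choose $(\varphi_{n,j})_j$ dense in the unit ball of the predual of $X_n$. Define admissible functionals by

$$\Psi_n(v)=\sum_{j\ge1}2^{-j}|\langle v-y_n,\varphi_{n,j}\rangle|\quad\text{if }\|v\|\le c,\qquad\Psi_n(v)=\infty\quad\text{otherwise}.$$

Then $\Psi(y^i)\to0$, so $R(0)=0$. The only zero of $\Psi$ is $y$, and (P1) gives $y\in N$. The weak\* topology is metrizable on bounded sets, so the Krein–Šmulian theorem yields (C1).

Next take $\Psi_n=\|\cdot\|$. By (ii), $L\subset L'$. Conversely, $R$ vanishes on $L'$, and $\{R=0\}=L$ by (P1). So $L=L'$, and homogeneity improves (P3) to $\operatorname{dist}(u,L)\le CR(u)$. Since $R(-y_{\hat n})\le\|y^\circ\|$ for $y\in N$, we obtain (C2). ∎

To *join* two disjoint linear graphs $\mathcal G^1,\mathcal G^2$ means to add a Poincaré edge from some node of $\mathcal G^1$ to the root of $\mathcal G^2$. The root of the new graph is that of $\mathcal G^1$.

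**Lemma 4.2.** *Joining two regular graphs gives a regular graph.*

*Proof.* Let the new edge $e$ leave the node $n$, and write $\Theta=\Theta_e$ and $\Phi=\alpha_eJ_n\Phi_e$. Superscripts refer to the two graphs. Since $\Theta$ and $\Phi$ take values in the node spaces,

$$N=\{(y^1,y^2)\mid y^1+\Phi z\in N^1\text{ and }y^2-J^2\Theta z\in N^2\text{ for some }z\in D_e\}.$$

The space $F=\Theta^{-1}(L^2)$ is finite dimensional. Put $\tilde N=N^1+\Phi F$ and $\tilde L=\{u\mid J^1u\in\tilde N\}$. Given (C1), the open mapping theorem shows that (C2) is equivalent to $y\mapsto y^\circ$ having a finite dimensional kernel and a closed range. These properties and weak\* closedness survive the addition of a finite dimensional space. Thus $\tilde N,\tilde L$ satisfy (C1) and (C2).

Let $(y^1,y^2)\in N$, with $z$ as above. By (C2) for $\mathcal G^2$, we have $\operatorname{dist}(\Theta z,L^2)\le C\|y^2\|$. The range $U$ of $\Theta$ is closed by Definition 2.2. The open mapping theorem for $U\to(U+L^2)/L^2$ gives $\operatorname{dist}(\Theta z,U\cap L^2)\le C\|y^2\|$. Using the Poincaré inequality for $\Theta$, we find $z_0\in z+F$ such that

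$$\|z_0\|+\|\Theta z_0\|\le C\|y^2\|,\tag{4.1}$$

$$y^1+\Phi z_0\in\tilde N,\qquad y^2-J^2\Theta z_0\in N^2.\tag{4.2}$$

Conversely, (4.2) for some $z_0\in D_e$ implies $(y^1,y^2)\in N$, because $J^2\Theta F\subset N^2$.

Consider a bounded, weak\* convergent net in $N$. By (4.1), the associated pairs $(z_0,\Theta z_0)$ have a subnet converging weak\* to a point of the graph of $\Theta$. The inclusions (4.2) pass to the limit. The Krein–Šmulian theorem gives (C1).

Finally, (4.1), (4.2) and (C2) for $\tilde N$ give

$$\operatorname{dist}(y^1_{\hat n},\tilde L)\le C\big(\|(y^1)^\circ\|+\|y^2\|\big).$$

In particular $L\subset\tilde L$. Taking $z_0=0$ in (4.2) shows $\tilde L\subset L$. This proves (C2). ∎

### 4.2 Differential graphs

We use Nečas' inequality in the form of [1, Proposition 2.10]. If $s\in\mathbb Z$, $g\in\mathcal D'(\Omega)$ and $\nabla g\in W^{s-1}$, then $g\in W^s$ and

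$$\inf_{c\in\mathbb R}\|g-c\|_{W^s}\le C\|\nabla g\|_{W^{s-1}}.\tag{4.3}$$

Consequently,

$$\|g\|_{W^s}\le C\big(\|\nabla g\|_{W^{s-1}}+\|g\|_{W^{s-1}}\big).\tag{4.4}$$

For a monic $\pi\in\mathbb R[t]$ of degree $m\ge1$, let $\Pi$ be the space of smooth functions $\rho$ on $\mathbb R^d$ with $\pi(\partial_j)\rho=0$ for all $j$. It has dimension $m^d$ and consists of real analytic functions. We identify them with their restrictions to $\Omega$.

**Lemma 4.3.** *Let $s\in\mathbb Z$ and $u\in\mathcal D'(\Omega)$ with $\varepsilon:=\sum_j\|\pi(\partial_j)u\|_{W^{s-m}}<\infty$. Then $u\in W^s$, and $\|u-\rho\|_{W^s}\le C\varepsilon$ for some $\rho\in\Pi$.*

*Proof.* The vector $U=(\partial^\beta u)_{\beta\in\{0,\dots,m-1\}^d}$ satisfies $\partial_jU=M_jU+F_j$. Here $M_j$ is the companion matrix of $\pi$ acting on the index $\beta_j$, and each entry of $F_j$ is zero or a derivative of $\pi(\partial_j)u$. So $\|F_j\|_{W^{t-1}}\le C\varepsilon$ for some integer $t\le s$ independent of $u$.

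The $M_j$ commute and satisfy $\pi(M_j)=0$. With $\Gamma(x)=\exp(\sum_jx_jM_j)$, we have $\partial_j(\Gamma^{-1}U)=\Gamma^{-1}F_j$. By (4.3), there is a constant vector $c$ with $\|U-\Gamma c\|_{W^t}\le C\varepsilon$. The entry $\rho$ of $\Gamma c$ with index $\beta=0$ lies in $\Pi$, and $u_0=u-\rho$ satisfies $\|u_0\|_{W^t}\le C\varepsilon$.

If $t<s$, we raise $t$ by one as follows. From $\pi(\partial_j)u_0=\pi(\partial_j)u$ we get $\|\partial_j^mu_0\|_{W^{t+1-m}}\le C\varepsilon$. Every multi-index of length $dm$ has an entry of size at least $m$. Hence

$$\|\partial^\gamma u_0\|_{W^{t+1-|\gamma|}}\le C\varepsilon$$

for $|\gamma|=dm$. By (4.4) and downward induction on $|\gamma|$, this holds for all $|\gamma|\le dm$, including $\gamma=0$. After finitely many steps we reach $t=s$. ∎

Finite measures belong to $W^{-2}$, but in general not to $W^{-1}$. The next lemma gains this derivative. It is a local form of an estimate of Van Schaftingen [20] and is proved in the Appendix.

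**Lemma 4.4.** *Let $\ell\ge1$, and let $\mu_\gamma\in\mathcal M$, $|\gamma|\le\ell$, satisfy $\sum_\gamma\partial^\gamma\mu_\gamma=0$ in $\Omega$. Then*

$$\|\mu_\gamma\|_{W^{-1}}\le C\sum_{|\beta|\le\ell}\|\mu_\beta\|_{\mathcal M}\qquad\text{whenever }|\gamma|=\ell.$$

We can now estimate the root variable without estimating any edge variable.

**Proposition 4.5.** *Let a differential graph have an elimination identity of order $k$. Put $s=k-1$ if $k\ge1$, and $s=k-2$ otherwise. Then $L$ is a finite dimensional space of smooth functions on $\overline\Omega$, and every $y\in N$ satisfies $y_{\hat n}\in W^s$ and*

$$\operatorname{dist}_{W^s}(y_{\hat n},L)\le C\|y^\circ\|.$$

*In particular, (C2) holds if $W^s\hookrightarrow X$.*

*Proof.* Let $y\in N$ and $\varepsilon=\|y^\circ\|$, and let $u$ be one of the $r$ scalar components of $y_{\hat n}$. By (3.1) we have $Q_jy=0$, and therefore

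$$\pi(\partial_j)u=\sum_{|\beta|\le m-k}\partial^\beta\mu_{j,\beta},\qquad\|\mu_{j,\beta}\|_{\mathcal M}\le C\varepsilon,\qquad j=1,\dots,d.\tag{4.5}$$

We claim that

$$\|\pi(\partial_j)u\|_{W^{s-m}}\le C\varepsilon.\tag{4.6}$$

For $k\le0$, this follows from $\mathcal M\hookrightarrow W^{-2}$. For $k\ge1$, the same embedding handles the terms with $|\beta|<m-k$. For the remaining terms, choose $i\ne j$. Since $\pi(\partial_i)$ and $\pi(\partial_j)$ commute, (4.5) gives

$$\sum_\beta\pi(\partial_i)\partial^\beta\mu_{j,\beta}-\sum_\beta\pi(\partial_j)\partial^\beta\mu_{i,\beta}=0.$$

This is a relation as in Lemma 4.4, with $\ell=2m-k$. Its terms of order $\ell$ are

$$\partial_i^m\partial^\beta\mu_{j,\beta}\quad\text{and}\quad-\partial_j^m\partial^\beta\mu_{i,\beta},\qquad|\beta|=m-k.$$

Their multi-indices are pairwise distinct, because the $i$-th entry is at least $m$ in the first family and at most $m-k<m$ in the second. Lemma 4.4 thus gives $\|\mu_{j,\beta}\|_{W^{-1}}\le C\varepsilon$ for $|\beta|=m-k$. This proves (4.6).

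By Lemma 4.3, there is $\rho\in\Pi^r$ with $\|y_{\hat n}-\rho\|_{W^s}\le C\varepsilon$. The equation $Qy=0$ reads

$$A\rho=-A(y_{\hat n}-\rho)-\sum_{n\ne\hat n}QJ_ny_n .$$

So $\|A\rho\|_{W^t}\le C\varepsilon$ for a sufficiently negative $t$ independent of $y$. Let $L_0$ be the kernel of $A$ in $\Pi^r$. Since $\Pi^r$ is finite dimensional, $\operatorname{dist}_{W^s}(\rho,L_0)\le C\|A\rho\|_{W^t}$. Hence $\operatorname{dist}_{W^s}(y_{\hat n},L_0)\le C\varepsilon$.

The case $y^\circ=0$ shows $L\subset L_0$. Conversely, elements of $L_0$ solve $A\rho=0$ on all of $\mathbb R^d$ by analyticity, and so lie in $L$ by Theorem 3.1. ∎

For (C1) we use the following assumption.

- **(D)** At least one of the following holds: $d=2$, or $\Omega$ is convex, or $\dim\ker\Lambda<\infty$.

**Proposition 4.6.** *Every differential graph satisfying (D) satisfies (C1).*

*Proof.* If $\Omega$ is convex, then $N=\{y\in X_V\mid Qy=0\}$ by Theorem 3.1, and this space is weak\* closed.

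Suppose that $\Lambda$ is of finite type. By Lemma 3.2(i), this covers the case $\dim\ker\Lambda<\infty$. Lemma 3.2(ii) gives $\pi(\partial_j)w=G_j\Lambda w$. The space $X_V$ embeds into some $W^t$. By Lemma 4.3, there is thus an $s$ such that every $w$ with $\Lambda w\in X_V$ has the form

$$w=w_0+\rho,\qquad\|w_0\|_{W^s}\le C\|\Lambda w\|_{X_V},\tag{4.7}$$

with all components of $\rho$ in $\Pi$.

Let a sequence $\Lambda w^i$ converge weak\* to $y$ in $X_V$. Along a subsequence, $w_0^i$ converges weakly in $W^s$ to some $w_0$. Then $\Lambda\rho^i\to y-\Lambda w_0$ as distributions. The $\Lambda\rho^i$ lie in a fixed finite dimensional subspace of $\operatorname{rg}\Lambda$, so $y\in\operatorname{rg}\Lambda$. The predual of $X_V$ is separable, and (C1) follows.

Finally, let $d=2$. We may assume $\Lambda\ne0$ and factorize as in Lemma 3.4. By the preceding argument, $\operatorname{rg}\Lambda_0\cap X_V$ is weak\* closed, and it contains $N$. Let $y=\Lambda_0z$ belong to it. By (4.7) for $\Lambda_0$, the vector $z$ lies in some $W^s$. It is therefore the restriction of a compactly supported distribution $\tilde z$ on $\mathbb R^d$.

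By the Malgrange–Ehrenpreis theorem, $g(\partial)$ has a fundamental solution $F$, which we may take real. Then $w=T(F*\tilde z)$ satisfies $\Lambda_1w=\tilde z$, so $\Lambda w=y$ on $\Omega$. Thus $N=\operatorname{rg}\Lambda_0\cap X_V$. ∎

### 4.3 The main theorem

**Theorem 4.7.**

**(a)** *Every regular linear graph satisfies (P1)–(P3), with $L'=L$, for all admissible node functionals. The converse holds if the node spaces have separable preduals.*

**(b)** *For every differential graph there is an integer $s$, independent of the choice of $X$, such that the following are equivalent whenever $W^{s,d'}(\Omega)\hookrightarrow X$:*

1. *$\dim L<\infty$.*
2. *The reduced operator $A$ is of finite type.*
3. *(P3) holds for all admissible node functionals.*
4. *(P3) holds for one admissible family with $R\not\equiv\infty$.*

*If the graph is graded of order $k\ge1$, one can take $s=k-1$. This allows every $X=L^p(\Omega)$ with $1<p<\infty$ and $1/p\ge1-k/d$.*

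*Under (D), properties (P1) and (P2) hold for all admissible node functionals and all $X$, whether or not $\dim L<\infty$. If also $\dim L<\infty$ and $W^{s,d'}(\Omega)\hookrightarrow X$, the graph is regular.*

**(c)** *Every graph obtained by repeated joining from single nodes and regular graphs, such as those in (b), is regular and hence satisfies (P1)–(P3).*

*Proof.* Part (a) is contained in Proposition 4.1.

In (b), the implications 4 ⇒ 1 and 1 ⇒ 2 hold for every $X$, by Proposition 4.1(ii) and Lemma 3.3. For 3 ⇒ 4, take $\Psi_n=\|\cdot\|$. So if 2 fails, all four statements fail and any $s$ will do. If 2 holds, Lemma 3.3 and Proposition 4.5 give the required $s$ and (C2), and 3 follows from Proposition 4.1(i). The range of $p$ comes from the Sobolev embedding of $W^{k-1,d'}(\Omega)$. The assertions under (D) follow from Propositions 4.6 and 4.1(i).

For (c), a single node has $N=\{0\}$ and is regular. Now apply Lemma 4.2 repeatedly. ∎

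Every rooted tree of Poincaré edges is obtained by joining single nodes, so (c) contains [2, Theorem 4.3]. It also covers mixed models, such as the infimal convolution of (1.1) with the shearlet penalty of [2, Section 2.1].

**Corollary 4.8.** *Let $\mathcal A$ be a linear map from $\mathbb R^{d\times d}$ to $\mathbb R^h$, and let $1<p\le d'$. The functional*

$$R(u)=\inf_{w\in\mathcal D'(\Omega)^d}\|\nabla u-w\|_{\mathcal M}+\|\mathcal A\nabla w\|_{\mathcal M}$$

*satisfies (P1) and (P2) on $L^p(\Omega)$. It satisfies (P3) if and only if $\mathcal A(\zeta\otimes\zeta)\ne0$ for all $\zeta\in\mathbb C^d\setminus\{0\}$.*

*Proof.* This is a cascade of order $1$ with injective $\Lambda$, and $L$ is the kernel of $\mathcal A\nabla^2$ in $L^p(\Omega)$. By Lemmas 3.2 and 4.3, $L$ is finite dimensional exactly when $\mathcal A\nabla^2$ is of finite type. By homogeneity, this is the stated condition. ∎

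The planar model of [6] penalizes the curl, the divergence and the two shear components of $w$. On $\zeta\otimes\zeta$ these give $0$, $\zeta_1^2+\zeta_2^2$, $\zeta_2^2-\zeta_1^2$ and $2\zeta_1\zeta_2$. Hence (P3) holds in $L^2(\Omega)$ exactly when at least two of the last three have positive weight. If only two weights are positive, the inner operator is a homogeneous square system. It then has an infinite dimensional kernel and is excluded in [2].

### 4.4 Sharpness

**The exponent.** For $1\le k<d$, the functional $\|\nabla^ku\|_{\mathcal M}$ is graded of order $k$. Concentrating a test function shows that (P3) fails for $p>d/(d-k)$.

**The grading.** For $d=2$, let $R(u)=\|\partial_1\partial_2u-u\|_{\mathcal M}+\|\partial_1u\|_{\mathcal M}$. Then $L=\{R=0\}=\{0\}$. The functions $u^j=\cos(x_1/j-jx_2)$ satisfy $R(u^j)\to0$, while $\|u^j\|_{L^1}\not\to0$. Since $R$ is one-homogeneous, (P3) fails in every $L^p(\Omega)$. Without a grading, negative values of $s$ are therefore unavoidable.

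**The domain.** For $d\ge3$, assumption (D) cannot be omitted. Write $x=(x',x_d)$, let $B_r'$ be the ball of radius $r$ in $\mathbb R^{d-1}$, and let $\Delta'$ be the Laplacian in $x'$. Consider the Lipschitz domain

$$\Omega=\big(B_1'\times(-2,2)\big)\cup\big(B_2'\times\{1<|x_d|<2\}\big).$$

Define $R(u)=\|\nabla u\|_{\mathcal M}$ if there is $w\in\mathcal D'(\Omega)$ with $\partial_dw=u$ and $\Delta'w=0$, and $R(u)=\infty$ otherwise. This has the form (2.2) and is graded of order $1$, and $L$ consists of the constants.

Choose a harmonic function $h$ on $B'_{3/2}$ with no harmonic extension to $B_2'$. Choose harmonic polynomials $h_i\to h$ in $C^1(\overline{B_1'})$, and $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\int\chi=1$. Put $\theta(t)=\int_{-\infty}^t\chi$. The functions $u_i=\chi(x_d)h_i(x')$ converge uniformly on $\Omega$ to $u=\chi(x_d)h(x')$, understood as zero for $|x_d|\ge\frac12$. The choice $w_i=\theta(x_d)h_i(x')$ shows that $R(u_i)$ is bounded.

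Suppose that $R(u)<\infty$, with corresponding $w$. On $\Omega\cap\{\pm x_d>\frac12\}$, the distribution $w$ is harmonic and satisfies $\partial_dw=0$. The vertical sections of these sets are intervals, so $w=h^\pm(x')$ there, with $h^\pm$ harmonic on $B_2'$. On the central cylinder, $w-\theta h$ is independent of $x_d$. Hence $h=h^+-h^-$ on $B_1'$, contradicting the choice of $h$. So $R(u)=\infty$, and (P2) fails in every $L^p(\Omega)$.

## 5 Regularization of linear inverse problems

### 5.1 Well-posedness

Let $X$ be reflexive, $Y$ a Banach space and $K:X\to Y$ bounded and linear. For a discrepancy $S:Y\to[0,\infty]$ and $\beta>0$, consider

$$\min_{u\in X}S(Ku)+\beta R(u).\tag{5.1}$$

**Theorem 5.1.** *Let the graph be regular, the node functionals admissible, and $S$ convex, lower semicontinuous and coercive. Then (5.1) has a solution.*

*Conversely, suppose that (C1) holds, $X$ is separable, $\Psi_n=\|\cdot\|$ and $\dim L=\infty$. Then there are an injective compact $K:X\to\ell^2$ and $f\in\ell^2$ such that (5.1) with $S=\|\cdot-f\|^2$ has no solution.*

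*Proof.* We may assume that the infimum is finite. By (P3), a minimizing sequence has the form $u_0^i+l^i$ with $u_0^i$ bounded and $l^i\in L$. Coercivity of $S$ bounds $Kl^i$. After subtracting elements of $L\cap\ker K$, which leaves the objective unchanged, $l^i$ is bounded too. The direct method and (P2) give a minimizer.

For the converse, let $Ku=(2^{-j}\langle u,\varphi_j\rangle)_j$, with $(\varphi_j)_j$ dense in the unit ball of $X^*$. This operator is compact and injective. As $L$ is closed and infinite dimensional, $KL$ is not closed. For $f\in\overline{KL}\setminus KL$, the infimum in (5.1) is zero. A minimizer would satisfy $Ku=f$ and $R(u)=0$, and hence $u\in L$ by (P1). This is impossible. ∎

Thus, for the graphs and root spaces of Theorem 4.7(b) with (D) and norms as node functionals, $\dim L<\infty$ is equivalent to solvability of all such Tikhonov problems.

### 5.2 Stability for varying parameters

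For $a\in[0,\infty)^V$ and $v\in X_V$, write $av=(a_nv_n)_n$ and define

$$R^a(u)=\inf\{\Psi(v)\mid v\in X_V,\ av\in Ju+N\}.$$

On a rooted tree this includes arbitrary positive edge weights $\alpha_e$. Form $N$ with unit weights, and let $a_n$ be the product of the $\alpha_e$ along the path from the root to $n$. Multiplying each edge variable $w_{(n,n')}$ by $a_{n'}$ turns (2.1) into $R^a$.

**Proposition 5.2.** *Assume (C1), and let the $\Psi_n$ be admissible with $\Psi_n(0)=0$. Let $a^i\to a$.*

*(i) If $u^i\to u$ weak\*, then $R^a(u)\le\liminf_iR^{a^i}(u^i)$.*

*(ii) There are $\gamma_i\to1$ such that $R^{a^i}(\gamma_iu)\le R^a(u)$ for all $u$ and all large $i$.*

*(iii) If (C2) holds, then $\operatorname{dist}(u,L)\le C(\max_na_n)(R^a(u)+1)$ on $\operatorname{dom}R^a$, with $C$ independent of $a$.*

*Proof.* (i) Pass to a subsequence realizing a finite lower limit. Almost optimal $v^i$ are bounded, so a subnet converges weak\* to some $v$. By (C1), $av\in Ju+N$. Now use lower semicontinuity of $\Psi$.

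(ii) We use the rescaling of [2, Theorem 6.6]. Let $\gamma_i$ be the minimum of $1$ and the ratios $a_n^i/a_n$ with $a_n>0$. Given $av\in Ju+N$, put $v_n^i=\gamma_i(a_n/a_n^i)v_n$ if $a_n>0$, and $v_n^i=0$ otherwise. Then $a^iv^i=\gamma_iav$, and $\Psi(v^i)\le\Psi(v)$ by convexity.

(iii) As in Proposition 4.1(i), $av\in Ju+N$ implies $\operatorname{dist}(u,L)\le C\|av\|$. ∎

**Remark 5.3.** When an edge weight tends to zero, *all* nodes below that edge become constraints in the limit. In [2, Definition 6.4], only the first of them is changed, and [2, Theorem 6.6] should be read with this correction. For example, take a path with three nodes, all spaces $\mathbb R$, identity operators and weights $(\alpha,1)$. Let the first two nodes carry the indicator function of $\{0\}$ and the last $|\cdot|$. The functional $|u|/\alpha$ tends to the indicator function of $\{0\}$ as $\alpha\to0$, whereas that definition gives $|u|$.

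## 6 Bilevel optimization

We extend the variant of [2, Theorem 7.4] without a penalty on edge variables, indicated in [2, Remark 7.5], to all graphs satisfying (C1). We keep the setting of Section 5 and use the convention $0\cdot\infty=\infty\cdot0=0$.

**Theorem 6.1.** *Under the assumptions of Proposition 5.2, let $S:Y\to[0,\infty)$ be convex and continuous, and let $\hat u\in X$. Let $H:[0,\infty)^V\to[0,\infty]$ have compact sublevel sets, and suppose that $\operatorname{dom}R^a$ is dense in $X$ whenever $H(a)<\infty$. Then*

$$\inf\Big\{\|u-\hat u\|+H(a)\ \Big|\ a\in[0,\infty)^V,\ \beta\in[0,\infty],\ u\in\operatorname*{arg\,min}_{z\in X}S(Kz)+\beta R^a(z)\Big\}$$

*is attained whenever it is finite.*

*Proof.* Along a minimizing sequence we may assume $a^i\to a$ with $H(a)<\infty$, $\beta_i\to\beta\in[0,\infty]$ and $u^i\rightharpoonup u$. For $z\in\operatorname{dom}R^a$ and large $i$, Proposition 5.2(ii) gives

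$$S(Ku^i)+\beta_iR^{a^i}(u^i)\le S(\gamma_iKz)+\beta_iR^a(z).$$

As in [2], we distinguish three cases.

- If $0<\beta<\infty$, pass to the limit using Proposition 5.2(i).
- If $\beta=0$, we get $S(Ku)\le S(Kz)$ for a dense set of $z$, and hence for all $z$.
- If $\beta=\infty$, take any $z$ with $R^a(z)=0$, such as $z=0$. The right-hand side tends to $S(Kz)$. So $R^{a^i}(u^i)\to0$, which gives $R^a(u)=0$, and also $S(Ku)\le S(Kz)$.

In each case $u$ solves the lower level problem for $(a,\beta)$. Lower semicontinuity of the norm and of $H$ completes the proof. ∎

## 7 Conclusions

Exactness, lower semicontinuity and coercivity of a regularization graph functional are governed by a single subspace associated with the whole graph. For graded differential graphs of positive order on planar or convex domains, an infinite dimensional invariant subspace is the only obstruction, up to and including a finite Sobolev exponent.

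Two questions remain open. We have not determined the best coercivity norm for each individual graph, in particular in the absence of a grading. For operators with variable coefficients, parts (a) and (c) of Theorem 4.7 apply, but we have no explicit criterion comparable to (b).

## A Appendix

Van Schaftingen [20] proved the following. If $d\ge2$, $\ell\ge1$ and $f_\gamma\in L^1(\mathbb R^d)$, $|\gamma|=\ell$, satisfy $\sum_\gamma\partial^\gamma f_\gamma=0$, then

$$\Big|\int f_\gamma\varphi\Big|\le C\sum_{|\beta|=\ell}\|f_\beta\|_{L^1}\|\nabla\varphi\|_{L^d}\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d).\tag{A.1}$$

By mollification, this extends to finite measures. For $\ell=1$, versions on domains appear in [5]. We derive the form needed above.

*Proof of Lemma 4.4.* Put $|\mu|=\sum_\beta|\mu_\beta|$. We first show that, for every ball $B$ whose concentric double $2B$ lies in $\Omega$,

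$$|\langle\mu_\gamma,\varphi\rangle|\le C|\mu|(2B)\,\|\nabla\varphi\|_{L^d},\qquad\varphi\in C_c^\infty(B),\ |\gamma|=\ell.\tag{A.2}$$

Rescaling a ball of radius $\varrho$ to the unit ball leaves $\|\nabla\varphi\|_{L^d}$ unchanged. The push-forwards of the $\mu_\beta$, multiplied by $\varrho^{\ell-|\beta|}$, satisfy the same equation. Since $\varrho\le\operatorname{diam}\Omega$, it suffices to treat the unit ball.

Choose $\chi\in C_c^\infty(2B)$ with $\chi=1$ on $B$, and set $T=\sum_{|\gamma|=\ell}\partial^\gamma(\chi\mu_\gamma)$. For $\psi\in C^\infty(\mathbb R^d)$, testing the equation with $\chi\psi$ gives

$$\langle T,\psi\rangle=(-1)^\ell\sum_{|\gamma|=\ell}\int\chi\,\partial^\gamma\psi\,d\mu_\gamma-\sum_{|\gamma|\le\ell}(-1)^{|\gamma|}\int\partial^\gamma(\chi\psi)\,d\mu_\gamma .$$

The derivatives of $\psi$ of order $\ell$ cancel, so $|\langle T,\psi\rangle|\le C|\mu|(2B)\|\psi\|_{C^{\ell-1}(\overline{2B})}$. By its definition, $T$ annihilates polynomials of degree less than $\ell$. The Morrey and Poincaré inequalities therefore give

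$$|\langle T,\psi\rangle|\le C|\mu|(2B)\,\|\nabla^\ell\psi\|_{L^{2d}(2B)}.$$

Let $q$ be the exponent conjugate to $2d$. By the Hahn–Banach theorem, $T=\sum_{|\gamma|=\ell}\partial^\gamma g_\gamma$ on $\mathbb R^d$, where the $g_\gamma$ vanish outside $2B$ and $\|g_\gamma\|_{L^q}\le C|\mu|(2B)$. Apply (A.1) to the measures $\chi\mu_\gamma-g_\gamma$. For $\varphi\in C_c^\infty(B)$ we also have

$$|\langle g_\gamma,\varphi\rangle|\le\|g_\gamma\|_{L^q}\|\varphi\|_{L^{2d}}\le C|\mu|(2B)\,\|\nabla\varphi\|_{L^d}.$$

This proves (A.2).

Let $\delta=\operatorname{dist}(\cdot,\partial\Omega)$. Take a Whitney covering of $\Omega$ by balls $B_i$ whose doubles lie in $\Omega$ and have bounded overlap. Take a subordinate, locally finite partition of unity $(\eta_i)$ with $|\nabla\eta_i|\le C/\delta$. For $\varphi\in C_c^\infty(\Omega)$, Hardy's inequality on Lipschitz domains gives

$$\|\nabla(\eta_i\varphi)\|_{L^d}\le\|\nabla\varphi\|_{L^d}+C\|\varphi/\delta\|_{L^d}\le C\|\nabla\varphi\|_{L^d}.$$

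Applying (A.2) to each $\eta_i\varphi$ and summing yields $|\langle\mu_\gamma,\varphi\rangle|\le C|\mu|(\Omega)\|\nabla\varphi\|_{L^d}$. ∎
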